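# Deterministic Distributed Classification Needs Nearly $kd^2$ Words

Claude

*Autonomous unpublished manuscript*

## Abstract

Daumé, Phillips, Saha and Venkatasubramanian gave two protocols for classifying linearly separable data in $\mathbb R^d$ that is split among $k$ players. For constant error, their randomized protocol uses $O(kd+d^2)$ words and their deterministic protocol uses $O(kd^2)$ words.

We show that this gap is inherent. For every fixed error $\varepsilon<1/2$, deterministic protocols need $\Omega(kd^2/\log d)$ words once a word has at least $d\log d$ bits. Shorter words give a proportionally smaller bound. The bound allows arbitrary messages, any number of rounds, and any function of a constant number of halfspaces as output. It holds even when a perfect separator fits in $O(d)$ words, so that an answer can be verified with $O(kd)$ words. We obtain the same bound for testing separability and for linear programming with an $\varepsilon$-fraction of violated constraints.

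## 1 Introduction

Suppose that linearly separable data is divided adversarially among $k$ players, who want a classifier with small training error. Daumé et al. [5] solve this problem by boosting. In each round a coordinator collects a small set of points that represents all of the data. With randomness, about $d$ points in total suffice. Without it, their protocol collects about $d$ points from *every* player. It is natural to suspect that this is wasteful, since the coordinator can check any proposed classifier by sending each player only $O(d)$ words.

In this paper we prove that the deterministic cost is optimal up to a factor of $\log d$, for constant error and sufficiently long words. Zero-error randomized protocols are therefore cheaper by a factor of $\Omega(\min\{k,d\}/\log d)$.

Because answers are cheap to check and easy to find by sampling, neither a fooling set nor a fixed hard distribution can give this bound. We use an adversary that changes the data during the run. Each player holds a matrix, and a good classifier yields a direction on which many of the matrices agree. After every $\Theta(kd/\log d)$ words, the adversary lets the matrices differ in one more random direction and redraws them, consistently with the messages so far. The main lemma says that a $\kappa$-bit message, sent $h$ directions ago, does only $O(\kappa/h)$ bits of damage to the newest direction. This lets the adversary survive for $\Omega(d)$ directions.

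**Outline.** Section 2 fixes the model, and Section 3 encodes matrices as datasets. Section 4 presents the adversary and analyzes it for one player and for two. Section 5 proves the $k$-party bounds, and Section 6 applies them to optimization.

**Related Work.** Balcan et al. [2] obtained boosting protocols independently of [5]. For two parties, Kane et al. [9] prove that $\tilde\Omega(d+\log(1/\varepsilon))$ examples must be sent. Braverman et al. [3] show that exact learning over a worst-case domain $U$ takes $\tilde\Theta(d\log|U|)$ bits. Dagan, Kur and Shamir [4] prove an $\Omega(d^2)$-bit bound for one-way protocols. None of these bounds grows with $k$.

The closest result is due to Vempala, Wang and Woodruff [12]. They show that deterministically testing *exact* feasibility of a linear system with $L$-bit coefficients takes $\tilde\Theta(kd^2L)$ bits. Their proof is a reduction from equality. In its feasible instances all players hold the same system, and the solution takes $\Omega(d^2L)$ bits to describe. It thus gives no bound of order $kd^2$ words when feasibility is promised or solutions are short, and both hold in our setting.

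Ghadiri et al. [6] prove a randomized $\Omega(kdL)$-bit bound for exact linear feasibility under a restriction on rounds. Assadi, Karpov and Zhang [1] give round trade-offs in low dimension. Huang and Yi [8] separate deterministic from randomized protocols for $\varepsilon$-approximations in fixed dimension. Those summaries must estimate every range, whereas a learner needs only one good classifier.

We borrow from [4] the encoding of an equation by two nearby points with opposite labels. Revealing one direction at a time is in the spirit of resisting oracles [10]. The likelihood-ratio and determinant-potential arguments below are standard tools.

## 2 Background

**Model.** Players $P_1,\dots,P_k$ hold labeled sets $D_1,\dots,D_k$. Error is measured on their union $D$, counted with multiplicity. A *word* has $L$ bits, and $k\le 2^L$. All coordinates are integers in $[-2^L,2^L]$. We call $D$ *$L$-separable* if some affine function with integer coefficients in this range is at least $1$ on the positive points and at most $-1$ on the negative points. A point and a separator then each take $O(d)$ words, as in [5].

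A coordinator with no data runs the protocol. At each step it sends a bit to a player, requests a bit from a player, or halts with an output. A player's reply depends on its data and on its own exchange so far. Direct messages between players can be routed through the coordinator, at a constant-factor cost in words plus $O(k)$. We extend protocols arbitrarily to inputs that violate the promise.

**Classifiers.** A *$q$-classifier* labels a point by an arbitrary function of the signs of $q$ affine functions. Their coefficients may be any real numbers. The protocols of [5] output a majority vote with $q=O(\log(1/\varepsilon))$.

**Upper bounds.** Fix $\varepsilon>0$. With probability at least $1/2$, every halfspace consistent with a random sample of $O(d)$ points has error at most $\varepsilon$ [7]. If each player sends a subset with this property for its own data, we get a deterministic protocol with $O(kd^2)$ words.

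Sampling from $D$ as a whole takes $O(kd+d^2)$ words [5]. The coordinator can then broadcast a separator of the sample, collect the error counts, and repeat if necessary. This protocol never fails, and its expected cost is $O(kd+d^2)$.

**Notation.** We write $\log$ for the base-2 logarithm and $\Pi_U$ for orthogonal projection onto $U$. The norm of a vector, a matrix, or a tuple of matrices is the Euclidean norm of all its entries. We use the tail bound
$$\Pr[\chi^2_r>x]\le 2^{r/2}e^{-x/4}.\tag{1}$$

## 3 From Matrices to Datasets

Fix $0\le\varepsilon<1/2$ and $q\ge1$, and put
$$g=\Big\lceil \frac{5q}{1-2\varepsilon}\Big\rceil,\qquad N=\min\Big\{\frac dg,\ \frac{L}{\log d}\Big\}.\tag{2}$$
Assume $k\ge g$. By giving no data to at most half of the players, we may assume that $g$ divides $k$.

Let $C_0$ be a large absolute constant, and assume that $N$ is large in terms of $C_0$. Set
$$m=2\lfloor d/4\rfloor,\qquad n=\lfloor N/C_0\rfloor,\qquad b=\lfloor L/(20n)\rfloor,\qquad B=2^b .$$
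Then $n$ and $d$ are large, $16gn\le m$, $m+n\le d$, and $L/40\le nb\le L/20$. The choice of $C_0$ makes $b/\log d$ as large a constant as we need. In particular, $B$ exceeds every fixed power of $d$ that appears below.

A *state* is a tuple $X=(X^1,\dots,X^n)$ of real $m\times n$ matrices, which we call its *digits*. Its *value* is
$$Y(X)=\sum_{\ell=1}^n B^{-\ell}X^\ell .$$

Fix a set $A\subseteq\{1,\dots,g\}^m$ such that every slab contains the same fraction of $A$ as of the whole grid, up to an additive $1/g$. The grid itself will do, and by [11] there is such a set of size polynomial in $d$. A player whose state has value $Y$ holds, for each $a\in A$, the two *twins*
$$\big(a,\ \operatorname{round}(B^{8n}Y^\top a)\pm B^2e_1\big)\in\mathbb Z^{m+n},\qquad\text{with labels }\pm1 .$$
We pad the points with zeros to dimension $d$. Let $Y_i$ denote the value held by $P_i$.

**Lemma 3.1.** *If all states have norm at most $B^n$, then all coordinates lie in $[-2^L,2^L]$. Suppose in addition that some unit vector $w$ with $w_1\ge 1/B$ satisfies $Y_1w=\dots=Y_kw$. Then $D$ is $L$-separable.*

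*Proof.* Since $\|Y_i\|\le B^n$, every point has $\ell_1$-norm at most $B^{10n}\le2^L$.

Let $z=Y_iw$. On a pair of twins, the function $(a,y)\mapsto\langle w,y\rangle-B^{8n}\langle z,a\rangle$ is within $\sqrt n/2$ of $\pm B^2w_1$. It therefore has the correct sign and absolute value at least $2$.

Multiply this function by $B^{10n}$ and round its coefficients. Rounding changes its values on $D$ by at most $B^{10n}/2$. The resulting coefficients have absolute value at most $B^{20n}\le 2^L$. ∎

A hyperplane *splits* a pair of twins if its signs on them differ. It *fits* a player if it splits more than a $2/g$ fraction of that player's twin pairs. We scale such a hyperplane to have the form $\langle\lambda,y\rangle+\langle\zeta,a\rangle+\theta$ with $\|\lambda\|=1$, and call $\lambda\in\mathbb R^n$ its *direction*.

**Lemma 3.2.** *If a $q$-classifier has error at most $\varepsilon$, then one of its hyperplanes fits more than $3k/g$ players. If a hyperplane with direction $\lambda$ fits both $P_i$ and $P_j$, then $\|(Y_i-Y_j)\lambda\|\le B^{-7n}$.*

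*Proof.* In at least a $1-2\varepsilon$ fraction of the twin pairs, both points are classified correctly. Each such pair is split by one of the $q$ hyperplanes, so some hyperplane splits at least a $5/g$ fraction of all pairs. If it fits a fraction $\phi$ of the players, then $\phi+(1-\phi)2/g\ge5/g$. Hence $\phi>3/g$.

Now suppose that a hyperplane fits $P_i$. Whenever it splits the twins at $a$,
$$|\langle B^{8n}Y_i\lambda+\zeta,\,a\rangle+\theta|\le 2B^2 .$$
By the choice of $A$, this inequality holds on more than a $1/g$ fraction of the grid. So in each coordinate direction, some grid line contains two points satisfying it. Subtracting shows that $\|B^{8n}Y_i\lambda+\zeta\|_\infty\le4B^2$.

The same holds for $P_j$. Thus $\|(Y_i-Y_j)\lambda\|\le 8\sqrt m\,B^{2-8n}\le B^{-7n}$. ∎

## 4 A Resampling Adversary

Fix a deterministic protocol. The adversary, given in Algorithm 1, runs it in phases $t=0,\dots,n$ of
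$$F=\Big\lfloor \frac{k\,mnb}{100\,g\log d}\Big\rfloor$$
bits each. In phase $t$, player $P_i$ has state $X_{i,t}$, and the whole dataset is denoted $D^{(t)}$.

Divide the players into $k/g$ *groups* of size $g$. From now on, a *pair* means two players in the same group. The adversary draws a uniformly random orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$, and we write $K_t=\operatorname{span}(u_1,\dots,u_t)$. In phase $t$ the players' digits will agree on $K_t^\perp$.

Redrawing the states could erase a disagreement created earlier. To prevent this, each pair $e$ has independent standard Gaussian vectors $\omega_{e,1},\dots,\omega_{e,8n}\in\mathbb R^m$ and a counter $p_e$, initially $0$. The first $p_e$ of these vectors are *pinned*. The row combinations they define are preserved in all later phases.

The *record* $\pi_i^s$ of $P_i$ in phase $s$ lists the bits it exchanged in that phase, with their directions, and the counters of its pairs at the end of the phase. The *view* $V_{i,t}$, taken at the start of phase $t$, consists of:

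- the records $\pi_i^0,\dots,\pi_i^{t-1}$ and the vectors $u_1,\dots,u_t$;
- the matrices $X_{i,t-1}^\ell\Pi_{K_t^\perp}$ for all $\ell$;
- each pinned vector $\omega$ of a pair containing $P_i$, together with $\omega^\top X_{i,t-1}^\ell$ for all $\ell$.

> **Algorithm 1: Resample**
>
> Draw one standard Gaussian state and give it to every player as $X_{i,0}$. For $t=0,\dots,n$:
>
> 1. If $t\ge1$, then independently for each $i$, draw $X_{i,t}$ from the conditional distribution of $X_{i,t-1}$ given $V_{i,t}$.
> 2. Run Pin on every pair.
> 3. Continue the protocol for $F$ bits, or until it halts, answering for $P_i$ from the dataset of $X_{i,t}$.

> **Algorithm 2: Pin**, for the pair $e=\{i,j\}$
>
> Let $\Delta_t=Y(X_{i,t})-Y(X_{j,t})$ and $Q=B^{-14n}I_n+\sum_{r\le p_e}\Delta_t^\top\omega_{e,r}\omega_{e,r}^\top\Delta_t$.
>
> While $p_e<8n$ and some $\lambda$ satisfies $\|\Delta_t\lambda\|^2>B^{4n}\lambda^\top Q\lambda$, increase $p_e$ by one and update $Q$.

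The conditional distribution in step 1 is taken under the random process defined up to that point. It depends on the protocol, and this is where determinism is used.

Let $Z_i$ consist of the whole basis and all vectors $\omega_{e,r}$ of pairs containing $P_i$, whether pinned or not.

**Lemma 4.1.** *The following hold for all $i$ and $t$.*

*(a) Almost surely, the run through phase $t$ is a run of the protocol on $D^{(t)}$. Also, all players' digits agree on $K_t^\perp$, and pinned row combinations never change.*

*(b) $X_{i,t}$ is standard Gaussian and independent of $Z_i$.*

*(c) Let $s<t$. Condition on $X_{i,t}$, on $\pi_i^0,\dots,\pi_i^s$, on $u_1,\dots,u_s$, and on the vectors $\omega$ in $Z_i$. Then $u_{s+1},\dots,u_n$ is a uniformly random orthonormal basis of $K_s^\perp$.*

*Proof.* By construction, $(X_{i,t},V_{i,t})$ and $(X_{i,t-1},V_{i,t})$ have the same law. So every almost sure relation between the old state and the view also holds for the new state. This gives (a) by induction.

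By the end of step 1, the process has not used $u_{t+1},\dots,u_n$ or the unpinned vectors. Given everything used or generated so far, their law depends only on $V_{i,t}$. Hence $(X_{i,t},V_{i,t},Z_i)$ and $(X_{i,t-1},V_{i,t},Z_i)$ also have the same law.

Taking marginals and iterating, $(X_{i,t},Z_i)$ has the law of $(X_{i,0},Z_i)$, which gives (b). Likewise $(X_{i,t},\pi_i^0,\dots,\pi_i^s,Z_i)$ has the law of $(X_{i,s},\pi_i^0,\dots,\pi_i^s,Z_i)$. The latter state and records are generated before $u_{s+1}$ is used, which gives (c). ∎

### 4.1 Analysis for One Player

We measure how well each digit can be predicted along a subspace, given all more significant digits. We first prove two general facts about this measure and then apply them to a player.

Let $K$ be a Euclidean space, and let $\xi=(\xi^1,\dots,\xi^n)$, where each $\xi^\ell$ has $m/2$ rows in $K$. For a subspace $U\subseteq K$, a *bet on $U$* is a function
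$$\beta(\xi)=\prod_{\ell=1}^n f_\ell(\xi^\ell\Pi_U;\ \xi^1,\dots,\xi^{\ell-1}).$$
Here each $f_\ell$ is nonnegative and has integral at most $1$ in its first argument, under the standard Gaussian measure on $U^{m/2}$.

Suppose that $\xi$ has an absolutely continuous law $\nu$. Let $R_\nu^U$ be the bet whose $\ell$-th factor is the conditional density of $\xi^\ell\Pi_U$ given $\xi^1,\dots,\xi^{\ell-1}$, relative to that Gaussian measure. For every bet $\beta$ on $U$,
$$\mathbb E_\nu\big[\beta/R^U_\nu\big]\le1.\tag{3}$$
Indeed, the $\ell$-th factor of the ratio depends only on $\xi^1,\dots,\xi^\ell$, and has conditional mean at most $1$ given the earlier digits.

**Lemma 4.2.** *Let $M$ be jointly distributed with $\xi\sim\nu$ and take values in a prefix-free set of bit strings. Let $\nu_M$ be the law of $\xi$ given $M$. With probability at least $1-\delta$,*
$$\log R^U_{\nu_M}(\xi)\le\log R^U_\nu(\xi)+|M|+\log(1/\delta).$$

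*Proof.* For each fixed value $v$ of $M$, the function $R^U_{\nu_v}$ is a bet. By (3) and Kraft's inequality,
$$\mathbb E\big[2^{-|M|}R^U_{\nu_M}/R^U_\nu\big]\le\sum_v2^{-|v|}\,\mathbb E_\nu\big[R^U_{\nu_v}/R^U_\nu\big]\le1.$$
Now apply Markov's inequality. ∎

**Lemma 4.3.** *Let $\dim U=2h$, and let $U'$ be a uniformly random $h$-dimensional subspace of $U$, independent of $\xi\sim\nu$. With probability at least $1-\sqrt{2\delta}$,*
$$\log R_\nu^{U'}(\xi)\le\tfrac12\log R^U_\nu(\xi)+\|\xi\Pi_U\|^2+O\big(mn(h+\log(1/\delta))\big).$$

*Proof.* Let $U''$ be an independent copy of $U'$. Let $J$ be the absolute determinant of the map $x\mapsto(x\Pi_{U'},x\Pi_{U''})$ from $U$ to $U'\times U''$. We claim that
$$R_\nu^{U'}\,R_\nu^{U''}\,J^{mn/2}\,e^{-\|\xi\Pi_U\|^2/2}\tag{4}$$
is a bet on $U$.

Let $\varphi$ denote standard Gaussian densities, and let $x',x''$ be the two projections of $x\in U^{m/2}$. Since $\|x'\|^2+\|x''\|^2\le2\|x\|^2$, we have $e^{-\|x\|^2/2}\varphi(x)\le\varphi(x')\varphi(x'')$. Write $f'_\ell,f''_\ell$ for the factors of the two bets in (4). The $\ell$-th factor of (4) then has Gaussian integral at most
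$$\int f'_\ell(x')f''_\ell(x'')\,\varphi(x')\varphi(x'')\,J^{m/2}\,dx\le1,$$
by a change of variables. This proves the claim.

Next we bound $J$. Choose coordinates whose first $h$ axes span $U'$. Realize $U''$ as the row space of a Gaussian matrix $G=(G_1\ G_2)$ with $h\times h$ blocks. By Hadamard's inequality,
$$J=\frac{|\det G_2|}{\det(GG^\top)^{1/2}}\ge\frac{|\det G_2|}{\prod_r\|G_{r\cdot}\|}.$$
The numerator is distributed as a product of independent variables $\chi_1,\dots,\chi_h$, and $\mathbb E\chi_r^{-1/2}=O(r^{-1/4})$. Also $\mathbb E\|G_{r\cdot}\|^{1/2}\le(2h)^{1/4}$. By Cauchy–Schwarz,
$$(\mathbb EJ^{-1/4})^2\le 2^{O(h)}\big((2h)^h/h!\big)^{1/4}=2^{O(h)}.$$
So $\log(1/J)\le O(h)+4\log(1/\delta)$ with probability at least $1-\delta$.

Let $\sigma(\xi)$ be the right-hand side of the lemma. Applying (3) and Markov's inequality to (4), we get $\log R^{U'}_\nu+\log R^{U''}_\nu\le2\sigma(\xi)$ with probability at least $1-2\delta$.

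Put $p(\xi)=\Pr_{U'}[\log R_\nu^{U'}(\xi)>\sigma(\xi)]$. The two subspaces are independent given $\xi$, so $\mathbb E\,p(\xi)^2\le2\delta$. Hence $\mathbb E\,p(\xi)\le\sqrt{2\delta}$. ∎

Now fix a player $P_i$ and a phase $t\ge1$. There are at most $8n(g-1)\le m/2$ vectors $\omega$ in $Z_i$. As a function of them, choose an $m\times(m/2)$ matrix $E$ whose columns are orthonormal and orthogonal to all of them. Define
$$\xi^\ell=E^\top X^\ell_{i,t}\Pi_{K_t},\qquad W=\big(Z_i,\ (X^\ell_{i,t}-E\xi^\ell)_{\ell\le n}\big).$$
By Lemma 4.1(b), $\xi$ is standard Gaussian given $W$.

For $h\ge1$, let $\nu_h$ be the law of $\xi$ given $W$ and the records $\pi_i^s$ with $0\le s\le t-h$. It is absolutely continuous, because records are discrete. For $h\le t$, let $U_h=\operatorname{span}(u_{t-h+1},\dots,u_t)$.

Let $\kappa_{i,s}$ be the number of bits exchanged with $P_i$ in phase $s$. The player's *predictability* and *load* in phase $t$ are
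$$\rho_{i,t}=\log R^{U_1}_{\nu_1}(\xi),\qquad \Lambda_{i,t}=\sum_{s<t}\frac{\kappa_{i,s}}{t-s}.$$

**Lemma 4.4.** *With probability at least $1-d^{-4}$, we have $\rho_{i,t}\le6\Lambda_{i,t}+O(mn\log d)$.*

*Proof.* A record $\pi_i^s$ has a prefix-free encoding of length at most $3\kappa_{i,s}+m$. Let $h$ range over the powers of two that are at most $t$. Put $r_h=\log R_{\nu_h}^{U_h}(\xi)$, and let $M_h$ encode the records with $h\le t-s<2h$. Take $\delta=d^{-10}$.

The law $\nu_h$ is $\nu_{2h}$ conditioned on $M_h$. By Lemma 4.2, except with probability $\delta$,
$$r_h\le\log R^{U_h}_{\nu_{2h}}(\xi)+|M_h|+O(\log d).$$
If $2h>t$, then $\nu_{2h}$ is standard Gaussian and the first term on the right is zero.

If $2h\le t$, modify $W$ by replacing the vectors $u_{t-2h+1},\dots,u_t$ with their span $U_{2h}$. Condition on this modified $W$ and on the records through phase $t-2h$. By Lemma 4.1(c), the omitted vectors form a uniformly random orthonormal basis of $U_{2h}$, independent of $\xi$. So $\nu_{2h}$ does not depend on this basis, and Lemma 4.3 applies with $U=U_{2h}$ and $U'=U_h$.

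Unconditionally, $\|\xi\Pi_{U_{2h}}\|^2$ has law $\chi^2_{mnh}$. Using (1), we obtain
$$r_h\le\tfrac12r_{2h}+|M_h|+O\big(mn(h+\log d)\big),$$
except with probability $2\delta+\sqrt{2\delta}$.

There are at most $\log d$ values of $h$, so the total failure probability is at most $d^{-4}$. Unrolling the recurrence gives
$$r_1\le\sum_h\frac{|M_h|}{h}+O(mn\log d)\le\sum_{s<t}\frac{2(3\kappa_{i,s}+m)}{t-s}+O(mn\log d),$$
which is the claimed bound. ∎

### 4.2 Analysis for Two Players

For $\lambda\in\mathbb R^n$, write $\lambda_t=\langle\lambda,u_t\rangle$ and $\lambda_{<t}=\Pi_{K_{t-1}}\lambda$. A unit vector $\lambda$ *jumps at $t$* if
$$|\lambda_t|\ge2B\big(\|\lambda_{<t}\|+B^{-2n}\big).$$
Call $P_i$ *free in phase $t$* if $\|X_{i,t}\|\le d^2$ and $\rho_{i,t}\le mnb/8$.

We first show that two free players disagree on every vector that jumps at $t$. If they agreed on one, either player's digits along $u_t$ could be predicted from the other player's state.

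**Lemma 4.5.** *Fix a pair $\{i,j\}$ and $t\ge1$. Except with probability $B^{-n^2}$, if both players are free in phase $t$, then every $\lambda$ that jumps at $t$ satisfies $\|\Delta_t\lambda\|>B^{-4n}$.*

*Proof.* Fix a $B^{-4n}$-net of the unit sphere of size at most $B^{5n^2}$. If both players are free, then $\|\Delta_t\|\le1$. A counterexample $\lambda$ therefore gives a net point $\mu$ with
$$|\mu_t|\ge B\max\{\|\mu_{<t}\|,\,B^{-2n}\},\qquad\|\Delta_t\mu\|\le2B^{-4n}.\tag{5}$$
We bound the probability that both players are free and (5) holds for a fixed $\mu$.

Use $E,\xi,W,\nu_1$ as defined for $P_i$. Condition on $W$, on the records of $P_i$ before phase $t$, and on $X_{j,t}$. The first two determine $V_{i,t}$. Given $V_{i,t}$ and $Z_i$, the states $X_{i,t}$ and $X_{j,t}$ are independent, by step 1 of Algorithm 1. The remaining part of $W$ is a function of $X_{i,t}$ and $Z_i$. So the conditional law of $\xi$ is still $\nu_1$.

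The vector $z=E^\top Y(X_{j,t})\Pi_{K_t}\mu$ is now fixed. Since $\Delta_t$ vanishes on $K_t^\perp$, we have $E^\top\Delta_t\mu=\sum_rB^{-r}\xi^r\mu-z$. Solving for the $\ell$-th digit gives
$$\xi^\ell u_t-\frac{B^\ell}{\mu_t}\Big(z-\sum_{r<\ell}B^{-r}\xi^r\mu\Big)=\frac1{\mu_t}\Big(B^\ell E^\top\Delta_t\mu-\xi^\ell\mu_{<t}-\sum_{r>\ell}B^{\ell-r}\xi^r\mu\Big).$$
Suppose that $P_i$ is free and (5) holds. The three terms on the right then contribute at most $2B^{-n-1}$, $d^2/B$ and $4d^2/B$ in norm. Thus, for every $\ell$, the vector $\xi^\ell u_t\in\mathbb R^{m/2}$ lies in a ball of radius $B^{-1/2}$ whose center is determined by the earlier digits.

Such a ball has Gaussian measure at most $B^{-m/4}$. Let $\beta$ be the bet on $U_1$ whose $\ell$-th factor is $B^{m/4}$ times the indicator of that ball. On the event under consideration,
$$\beta/R^{U_1}_{\nu_1}\ge B^{mn/4-mn/8}=B^{mn/8}.$$
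By (3), this event has probability at most $B^{-mn/8}\le B^{-10n^2}$. A union bound over the net completes the proof. ∎

The pins ensure that a disagreement persists.

**Lemma 4.6.** *Fix a pair. With probability at least $1-d^{-5}$, for all $t\le T\le n$ and all unit vectors $\lambda$,*
$$\|\Delta_T\lambda\|\le B^{-7n}\quad\Longrightarrow\quad\|\Delta_t\lambda\|\le B^{-4n}.$$

*Proof.* By (1) and Lemma 4.1(b), except with probability $O(ne^{-d})$, all states of the two players have norm at most $d^2$ and all vectors $\omega$ of the pair have norm at most $d$.

Each time the counter increases, choose a witness $\mu$ for the loop condition before looking at the new vector $\omega$. Then $|\omega^\top\Delta_t\mu|\ge B^{-n}\|\Delta_t\mu\|$, except with probability $B^{-n}$. Assume that all these events hold. The total failure probability is at most $d^{-5}$.

By Lemma 4.1(a), resampling does not change $Q$. A new pin adds $vv^\top$ to $Q$, where $v=\Delta_t^\top\omega$. This multiplies $\det Q$ by
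$$1+v^\top Q^{-1}v\ge\frac{\langle v,\mu\rangle^2}{\mu^\top Q\mu}\ge B^{2n}.$$
Initially $\det Q=B^{-14n^2}$. Each $v$ has norm at most $4d^3/B$, so $Q\preceq I$ throughout. Hence there are at most $7n$ pins, and the loop never stops because of its counter.

It follows that $\|\Delta_t\lambda\|^2\le B^{4n}\lambda^\top Q\lambda$ for all $\lambda$, where $Q$ is the matrix at the end of phase $t$. Each vector $v$ in this $Q$ also equals $\Delta_T^\top\omega$. So a unit vector with $\|\Delta_T\lambda\|\le B^{-7n}$ satisfies $\lambda^\top Q\lambda\le(1+8nd^2)B^{-14n}$. Therefore $\|\Delta_t\lambda\|\le B^{1-5n}\le B^{-4n}$. ∎

## 5 The $k$-Party Lower Bound

The protocol can give a large load to any player it chooses, but only to a few players at a time. Every large set of players therefore contains a free pair in each phase.

**Lemma 5.1.** *With probability at least $1-1/d$, the following holds for all $T\le n$. Every hyperplane whose direction satisfies $\|\Pi_{K_T}\lambda\|>B^{-2}$ fits at most $3k/g$ players in $D^{(T)}$.*

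*Proof.* Call a group *bad* if one of its players ever has a state of norm above $d^2$, or if the conclusion of Lemma 4.4, 4.5 or 4.6 fails for one of its players or pairs. Since $gn\le d$, a group is bad with probability at most $d^{-2}$. By Markov's inequality, with probability at least $1-1/d$, bad groups contain at most $k/g$ players. Assume this.

Let $\lambda$ be as in the statement. If it had no jump in $1,\dots,T$, then $\|\Pi_{K_t}\lambda\|+B^{-2n}$ would grow by a factor of at most $3B$ at each step. This would give $\|\Pi_{K_T}\lambda\|\le(3/B)^n\le B^{-2}$. So $\lambda$ jumps at some $t\le T$.

Each phase has at most $F$ bits, so
$$\sum_i\Lambda_{i,t}\le F(1+\ln n)\le F\log d .$$
Thus at most $k/g$ players have $\Lambda_{i,t}>mnb/100$. Every other player outside the bad groups is free in phase $t$, because
$$\rho_{i,t}\le0.06\,mnb+O(mn\log d)\le mnb/8 .$$

Suppose that the hyperplane fits more than $3k/g$ players. More than $k/g$ of them are free in phase $t$ and lie outside the bad groups, so two of these share a group. For this pair, Lemma 3.2 gives $\|\Delta_T\lambda\|\le B^{-7n}$. Lemma 4.6 then gives $\|\Delta_t\lambda\|\le B^{-4n}$, contradicting Lemma 4.5. ∎

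We can now prove the main result.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $0\le\varepsilon<1/2$ and $q\ge1$, define $g$ and $N$ by (2), and assume $g\le k\le2^L$ and $N\ge1/c$. Every deterministic protocol that outputs a $q$-classifier with error at most $\varepsilon$ on all $L$-separable inputs uses at least*
$$c\cdot\frac{kdN}{g\log d}$$
*words on some such input. In particular, for fixed $\varepsilon$ and $q$ and for $L\ge d\log d$, it uses $\Omega(kd^2/\log d)$ words.*

*Proof.* Suppose that the protocol uses at most $(n-1)F$ bits on every $L$-separable input. Run Algorithm 1.

By (1), Lemma 4.1(b) and $k\le B^{40n}$, all states have norm at most $B^n$, except with probability $1/d$. The first coordinate of $u_n$ has absolute value at least $1/B$, except with probability $\sqrt n/B$. In phase $n-1$ all values agree on $u_n$. So on these events, Lemma 3.1 shows that $D^{(n-1)}$ is $L$-separable.

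By Lemma 4.1(a), the simulated run is a run on $D^{(n-1)}$. The output is therefore determined by the end of phase $n-2$, and it has error at most $\varepsilon$ on $D^{(n-1)}$.

Consider any unit vector $\lambda$ determined by the end of phase $n-2$. Its projection onto either $K_{n-2}$ or the plane $K_{n-2}^\perp$ has norm at least $1/2$. Given the run so far, $u_{n-1}$ is a uniformly random unit vector in that plane. Hence $\|\Pi_{K_{n-1}}\lambda\|>B^{-2}$, except with probability $2B^{-2}$. We apply this to the at most $q\le d$ directions of the output.

With positive probability, all these events hold together with that of Lemma 5.1. Then no output hyperplane fits more than $3k/g$ players in $D^{(n-1)}$, contradicting Lemma 3.2.

So the protocol uses more than $(n-1)F$ bits. Since $nb\ge L/40$, this is $\Omega(kmn/(g\log d))$ words. ∎

For constant $\varepsilon$ and $L\ge d\log d$, the deterministic protocol of [5] is thus optimal up to a factor of $O(\log d)$. For shorter words, the theorem gives $\Omega(kdL/\log^2d)$ words. This exceeds the $O(kd)$ cost of verification as soon as $L\gg\log^2 d$.

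One more phase shows that even deciding whether a useful classifier exists is hard.

**Theorem 5.3.** *Under the assumptions of Theorem 5.2, the same lower bound holds for deterministic protocols that distinguish $L$-separable inputs from inputs on which every $q$-classifier has error greater than $\varepsilon$.*

*Proof.* Suppose that the protocol uses at most $(n-1)F$ bits. As above, with positive probability all states have norm at most $B^n$, the dataset $D^{(n-1)}$ is $L$-separable, and the event of Lemma 5.1 holds. The protocol then answers "separable". By Lemma 4.1(a), it gives the same answer on $D^{(n)}$, whose coordinates are in range by Lemma 3.1.

Since $K_n=\mathbb R^n$, Lemma 5.1 applies to every direction. By Lemma 3.2, every $q$-classifier has error greater than $\varepsilon$ on $D^{(n)}$, so the answer is wrong. ∎

Both answers in Theorem 5.3 have short certificates. A separator can be checked with $O(kd)$ words. By Helly's theorem, an inseparable input contains an inseparable subset of at most $d+2$ points, which takes $O(d^2)$ words.

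## 6 Distributed Optimization

Daumé et al. [5] also study linear programs in which an $\varepsilon$-fraction of the constraints may be violated. Our bound shows that this relaxation remains expensive for deterministic protocols, even without an objective function.

**Corollary 6.1.** *Fix $\varepsilon\in[0,1/2)$. Let $L\ge d\log d$ and $\lceil5/(1-2\varepsilon)\rceil\le k\le2^L$. Suppose that $k$ players hold linear inequalities in $d+1$ variables with integer coefficients in $[-2^L,2^L]$, and that an integer solution in this range is promised. Deterministically finding a real point that violates at most an $\varepsilon$-fraction of the inequalities requires $\Omega(kd^2/\log d)$ words.*

*Proof.* Replace each point $x$ with label $y$ by the inequality $y(\langle w,x\rangle+\theta)\ge1$ in the variables $(w,\theta)$. An $L$-separable dataset satisfies the promise. A point that violates at most an $\varepsilon$-fraction of the inequalities gives a halfspace with error at most $\varepsilon$. Apply Theorem 5.2 with $q=1$. ∎

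## 7 Conclusion

For constant error and words of at least $d\log d$ bits, interaction saves a deterministic learner at most a factor of $O(\log d)$ over collecting $O(d)$ points from every player. Randomness removes the $kd^2$ term, even when the answer must always be correct.

Three gaps remain. We do not know whether the factor $\log d$ can be removed. Our adversary loses one digit of precision per phase, so we do not obtain a nearly quadratic bound for words of $O(\log d)$ bits. Finally, the bound weakens as $q$ grows, and it does not cover classifiers of unrestricted form.
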